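\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Asymptotic Bayes Risk in Decentralized Multihypothesis Sequential Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor sends one bit about each of its i.i.d.\ observations to a fusion center, which may send feedback and must choose among $M\ge2$ distinct simple hypotheses. For positive priors and finite Kullback--Leibler divergences, Wang and Mei found the first-order Bayes risk as the sampling cost tends to zero. We give a short, self-contained proof of their formula. The upper bound comes from one identity for fractional powers of the posterior odds, and uses no preliminary stage, tail estimate or overshoot bound. The same identity shows that their two-stage test is asymptotically Bayes if and only if each of its second-stage quantizers separates every pair of hypotheses. This condition can fail, and a vanishing change to the test removes the need for it. We also give a short proof of their description of the maximin quantizers.
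\end{abstract}

\section{Introduction}

Sequential tests of several hypotheses arise in radar, signal acquisition and fault diagnosis. For a decision maker who sees the raw data, the asymptotic theory is given by Baum and Veeravalli \cite{bv} and by Dragalin, Tartakovsky and Veeravalli \cite{dtv}.

In a sensor network the decision maker sees only quantized data, so the quantizers must be designed too. Veeravalli, Ba\c{s}ar and Poor \cite{vbp} and Mei \cite{mei} treated two hypotheses, and Wang and Mei \cite{wm} treated any finite number. Their main result \cite[Theorem 2]{wm} concerns distinct hypotheses with finite divergences and priors $\pi_m>0$. It says that as the sampling cost $c$ tends to zero, the Bayes risk is
\begin{equation}\label{eq:main}
\R_c^*=(1+o(1))\,c|\log c|\sum_m\frac{\pi_m}{I(m)},
\end{equation}
where $I(m)$ is a maximin information number. They refer to Kiefer and Sacks \cite{ks} for the analysis of a two-stage test, to Tsitovich \cite{tsito} for the lower bound, and to Tsitsiklis \cite{tsi} for the optimal quantizers. In the journal version \cite{wmj} the proofs occupy three appendices.

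A quantizer is an experiment in the sense of Chernoff \cite{ch}, whose rule is to perform the experiment best suited to the currently most likely hypothesis. His analysis bounds the tails of the last time this guess is wrong and of the stopping time. It assumes that every experiment separates every pair of hypotheses, which is false for quantizers. Nitinawarat, Atia and Veeravalli \cite{nav} avoid the assumption by adding forced exploration, and Naghshvar and Javidi \cite{nj} by adding an exploratory phase. Vaidhiyan and Sundaresan \cite{vs} conjectured that no such addition is needed.

The aim of this paper is a simpler proof of (\ref{eq:main}). We use Chernoff's rule with nothing added, and so also confirm that conjecture in the present model. Under the true hypothesis, a fractional power of the posterior odds of a rival is a supermartingale. Its expected decrease bounds the time during which the rival leads. The same decrease, on a logarithmic scale, bounds the time during which the truth leads. Adding the two gives the explicit bound (\ref{eq:explicit}), and this is the whole upper-bound argument.

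The ingredients have precedents. Powers of likelihood ratios go back to Wald \cite{wald}. The logarithmic rescaling is the device behind the multiplicative drift theorem of Doerr, Johannsen and Winzen \cite{djw}; see Lengler \cite{len}. That a wrong leader exposes itself resembles the self-identifiability of Slivkins, Xu and Zuo \cite{sxz} for greedy bandit algorithms. The lower bound already has a short proof by change of measure; see Garivier and Kaufmann \cite{gk} and Balsubramani \cite{bal}. We only recast it as a drift bound for the log-posterior, in the spirit of \cite{nj}.

One assertion of \cite{wm} needs correction. Formula (\ref{eq:main}) holds as stated, but the two-stage test $\delta_A(c)$ proposed there can have infinite risk. We show that it attains (\ref{eq:main}) exactly when each second-stage quantizer separates all pairs. This hypothesis appears in \cite[Theorem 4.1]{wmj}, but not in \cite{wm} or \cite[Corollary 4.1]{wmj}.

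Section II sets up the problem, and Section III contains the complete proof of (\ref{eq:main}). The later sections recover the companion results of \cite{wm}. Section IV treats two-stage tests, Section V describes the maximin quantizers, and Section VI gives an example in which $\delta_A(c)$ fails.

\section{Notation and Problem Formulation}

Under $\Pp_m$, $m=0,\dots,M-1$, the observations $X_1,X_2,\dots$ are i.i.d.\ with density $f_m$ relative to a common measure. Hypothesis $m$ has prior probability $\pi_m>0$, and $\E=\sum_m\pi_m\E_m$.

Let $\Phi$ be the set of measurable $\{0,1\}$-valued functions of an observation. For $\phi\in\Phi$ put $f_m(v;\phi)=\Pp_m(\phi(X)=v)$ and
\[
I(m,l;\phi)=\sum_v f_m(v;\phi)\log\frac{f_m(v;\phi)}{f_l(v;\phi)},
\]
omitting values $v$ of probability zero. A randomized quantizer $\bar\phi=\sum_jp^j\phi^j$ is a probability distribution on a countable subset of $\Phi$, and $\bar\Phi$ is the set of these. Define
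\begin{gather*}
I(m,l;\bar\phi)=\sum_jp^jI(m,l;\phi^j),\\
I(m;\bar\phi)=\min_{l\ne m}I(m,l;\bar\phi),\qquad
I(m)=\sup_{\bar\phi\in\bar\Phi}I(m;\bar\phi).
\end{gather*}
A quantizer attaining the supremum is \emph{maximin} for $m$.

At time $n$ a test $\delta$ chooses $\lambda_n\in\bar\Phi$ as a function of the past, draws $\phi_n$ from $\lambda_n$, and receives $U_n=\phi_n(X_n)$. Let $\F_n$ be generated by $(\phi_i,U_i)_{i\le n}$. A test has only countably many finite histories. At a stopping time $N$ it makes an $\F_N$-measurable decision $D$. Deciding $l$ when $m$ is true costs $W(m,l)$, where $W(m,m)=0$ and $0<w\le W(m,l)\le\bar w$ for $l\ne m$. The risk is
\[
\R_c(\delta)=c\,\E N+L,\qquad L=\sum_m\pi_m\E_mW(m,D),
\]
and it is infinite if the test can fail to stop with positive probability. Let $\R_c^*=\inf_\delta\R_c(\delta)$. Fixing the random numbers of a test makes it deterministic, and its risk is the average of the resulting risks. Hence randomization does not change $\R_c^*$.

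\medskip
\textit{Problem:} Determine $\R_c^*$ to first order as $c\to0$, and find tests $\delta(c)$ that are \emph{asymptotically Bayes}, meaning $\R_c(\delta(c))/\R_c^*\to1$.
\medskip

The following assumption is in force throughout.

\begin{assumption}\label{ass}
For $m\ne l$, $0<\E_m\log\dfrac{f_m(X)}{f_l(X)}<\infty$.
\end{assumption}

Finiteness is Assumption 1 of \cite{wm}. Positivity says that the hypotheses are distinct, which \cite{wm} requires through its first-stage quantizer. Let $K$ be the largest of these divergences. The log-sum inequality gives $I(m,l;\bar\phi)\le K$, and mixing the quantizers $\one\{f_m>f_l\}$ over $l$ shows that $I(m)>0$.

The laws of $X$ have the same null sets, so the posterior probabilities
\[
\pi_{m,n}\propto\pi_m\prod_{i\le n}f_m(U_i;\phi_i)
\]
are almost surely positive. For a stopping time $T$ and an $\F_T$-measurable $\xi\ge0$ that vanishes on $\{T=\infty\}$, Bayes' rule gives
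\begin{equation}\label{eq:bayes}
\pi_m\E_m\xi=\E[\pi_{m,T}\,\xi].
\end{equation}

We need one more divergence. For $0<s<1$ let
\[
I_s(m,l;\phi)=\sum_vf_m(v;\phi)\,
\frac{1-\bigl(f_l(v;\phi)/f_m(v;\phi)\bigr)^s}{s}.
\]
Extend it to $\bar\Phi$ by averaging, and put $I_s(m;\bar\phi)=\min_{l\ne m}I_s(m,l;\bar\phi)$. By Jensen's inequality $I_s(m,l;\phi)\ge0$, with equality exactly when the two laws of $\phi(X)$ agree. Therefore
\begin{equation}\label{eq:sym}
I_s(m,l;\bar\phi)>0\Leftrightarrow I(m,l;\bar\phi)>0\Leftrightarrow I(l,m;\bar\phi)>0.
\end{equation}
Since $(1-x^s)/s$ increases to $-\log x$ as $s\downarrow0$, monotone convergence gives
\begin{equation}\label{eq:limit}
I_s(m;\bar\phi)\uparrow I(m;\bar\phi)\qquad(s\downarrow0).
\end{equation}

\section{The One-Stage Test $\delta_C(c)$}

Fix $\bar\phi_0,\dots,\bar\phi_{M-1}\in\bar\Phi$ and $0<c<1$. The \emph{leader} at time $n$ is the smallest $k$ that maximizes $\pi_{k,n}$. The test $\delta_C(c)$ follows Chernoff's rule: it takes $\lambda_n=\bar\phi_k$ when $k$ leads at time $n-1$. It stops as in \cite{wm}, at the first $n$ for which some $m$ satisfies
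\begin{equation}\label{eq:stop}
\sum_{l\ne m}\pi_{l,n}W(l,m)<c\,\pi_{m,n}\min_{l\ne m}W(m,l),
\end{equation}
and decides for such an $m$.

If (\ref{eq:stop}) holds then $w(1-\pi_{m,n})<c\bar w$, and if it fails then $\bar w(1-\pi_{m,n})\ge cw\pi_{m,n}$. So, with $\kappa=2\bar w/w$,
\begin{equation}\label{eq:thr}
\begin{aligned}
1-\pi_{m,n}&\ge c/\kappa\quad\text{for all $m$ and $n<N$},\\
1-\pi_{D,N}&\le\kappa c\quad\text{if $N<\infty$}.
\end{aligned}
\end{equation}
Nothing else about the stopping rule will be used. By (\ref{eq:bayes}), whatever the quantizers,
\begin{equation}\label{eq:err}
\Pp_m(N<\infty,\,D\ne m)\le\kappa c/\pi_m.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let all $\pi_m>0$. Put $\Gamma=\sum_m\pi_m/I(m)$ and $\alpha=w\min_m\pi_m^2$.

(a) Every test satisfies $\R_c(\delta)\ge c\Gamma\log\dfrac{e\alpha}{c\Gamma}$.

(b) If $I(k;\bar\phi_k)>0$ for all $k$, then as $c\to0$ the test $\delta_C(c)$ has, for each $m$, $\Pp_m(D\ne m)=O(c)$ and
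\[
\E_mN\le(1+o(1))\,|\log c|/I(m;\bar\phi_m).
\]

Consequently (\ref{eq:main}) holds, and $\delta_C(c)$ is asymptotically Bayes when each $\bar\phi_m$ is maximin for $m$.
\end{theorem}

Both bounds come from summing a one-step inequality. Let $Z_n\ge0$ be adapted, let $T$ be a stopping time, and suppose that $\E_m[Z_n\mid\F_{n-1}]\le Z_{n-1}+\Delta_n$ on $\{n\le T\}$. Here the $\Delta_n$ are bounded, $\F_{n-1}$-measurable and all of one sign. Then
\begin{equation}\label{eq:sum}
0\le\E_m[Z_T;\,T<\infty]\le Z_0+\E_m\sum_{n=1}^T\Delta_n.
\end{equation}
For $\min(T,j)$ this is a telescoping sum. Letting $j\to\infty$, Fatou's lemma and monotone convergence give it for $T$.

\begin{lemma}\label{lem:low}
For any test that stops almost surely under each hypothesis, and any $l\ne m$,
\[
\E_m\sum_{n=1}^NI(m,l;\lambda_n)\ge\log(\alpha/L).
\]
\end{lemma}

\begin{IEEEproof}
Let $Z_n=-\log\pi_{l,n}$. Condition on $\F_{n-1}$ and $\phi_n$, and write $p_k=f_k(\cdot\,;\phi_n)$ and $\bar p=\sum_k\pi_{k,n-1}p_k$. The mean of $Z_n-Z_{n-1}$ under $\Pp_m$ is
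\[
\sum_vp_m(v)\log\frac{\bar p(v)}{p_l(v)}\le I(m,l;\phi_n),
\]
because $\sum_v p_m\log(\bar p/p_m)\le0$. Thus (\ref{eq:sum}) applies with $\Delta_n=I(m,l;\lambda_n)$, and the expected sum in the lemma is at least $\E_mZ_N+\log\pi_l$.

At least one of $m,l$ differs from $D$, so the posterior expected loss at time $N$ is at least $w\pi_{m,N}\pi_{l,N}$. By (\ref{eq:bayes}) and Jensen's inequality,
\[
L\ge w\pi_m\E_m\pi_{l,N}\ge w\pi_m\exp(-\E_mZ_N).
\]
Hence $L>0$ and $\E_mZ_N+\log\pi_l\ge\log(w\pi_m\pi_l/L)$.
\end{IEEEproof}

\begin{lemma}\label{lem:up}
For any test, any $0<s<1$ and any $l\ne m$,
\begin{equation}\label{eq:wrong}
\E_m\sum_{n=1}^NI_s(m,l;\lambda_n)\one\{\pi_{l,n-1}\ge\pi_{m,n-1}\}\le\frac1{s\pi_m}.
\end{equation}
If $T\le N$ is a stopping time, $0<\varepsilon<1$, and $1-\pi_{m,n}\ge\varepsilon$ for all $n<T$, then
\begin{equation}\label{eq:right}
\E_m\sum_{n=1}^TI_s(m;\lambda_n)\le\log\frac1{\varepsilon\pi_m}+\frac Ms.
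\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Y_{l,n}=(\pi_{l,n}/\pi_{m,n})^s$. Step $n$ multiplies it by $(f_l(U_n;\phi_n)/f_m(U_n;\phi_n))^s$, so
\begin{equation}\label{eq:id}
\E_m[Y_{l,n}\mid\F_{n-1}]=\bigl(1-sI_s(m,l;\lambda_n)\bigr)Y_{l,n-1}.
\end{equation}
The indicator in (\ref{eq:wrong}) is at most $Y_{l,n-1}$, and $Y_{l,0}\le1/\pi_m$. So (\ref{eq:sum}) with $Z_n=Y_{l,n}$ gives (\ref{eq:wrong}).

Next let $V_n=\varepsilon^{-s}\sum_{l\ne m}Y_{l,n}$. Since $x^s$ is subadditive, $V_n\ge\varepsilon^{-s}(1-\pi_{m,n})^s\ge1$ for $n<T$. Put $g(x)=x$ on $[0,1]$ and $g(x)=1+\log x$ for $x\ge1$. This function is nonnegative, increasing and concave, and its tangent at $x\ge1$ gives $g(y)\le g(x)+y/x-1$. By (\ref{eq:id}), on $\{n\le T\}$,
\[
\E_m[g(V_n)\mid\F_{n-1}]\le g(V_{n-1})-sI_s(m;\lambda_n).
\]
Also $V_0\le M(\varepsilon\pi_m)^{-s}$, so $g(V_0)\le M-s\log(\varepsilon\pi_m)$. Now (\ref{eq:sum}) with $Z_n=g(V_n)$ gives (\ref{eq:right}).
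\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(a) We may assume that the risk is finite. The measure $\E_m\sum_{n\le N}\lambda_n$ has countable support and mass $\E_mN$, so it equals $(\E_mN)\bar\phi$ for some $\bar\phi\in\bar\Phi$. Some $l\ne m$ has $I(m,l;\bar\phi)\le I(m)$, and Lemma \ref{lem:low} gives $I(m)\E_mN\ge\log(\alpha/L)$. Therefore
\[
\R_c(\delta)\ge c\Gamma\log(\alpha/L)+L.
\]
The right side is smallest at $L=c\Gamma$, which gives (a).

(b) Sort the steps by their leader. For $l\ne m$ we have $I(l,m;\bar\phi_l)>0$, so $I_s(m,l;\bar\phi_l)>0$ by (\ref{eq:sym}). Bound the steps led by $l$ with (\ref{eq:wrong}), and those led by $m$ with (\ref{eq:right}), taking $T=N$ and $\varepsilon=c/\kappa$. This yields
\begin{equation}\label{eq:explicit}
\E_mN\le\frac{\log\frac{\kappa}{c\pi_m}+\frac Ms}{I_s(m;\bar\phi_m)}
+\sum_{l\ne m}\frac1{s\pi_mI_s(m,l;\bar\phi_l)}.
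\end{equation}
Divide by $|\log c|$, let $c\to0$, and then let $s\downarrow0$ using (\ref{eq:limit}). The error bound is (\ref{eq:err}).

By (b), $\limsup_{c\to0}\R_c^*/(c|\log c|)\le\sum_m\pi_m/I(m;\bar\phi_m)$. The quantizers can be chosen to bring this sum arbitrarily close to $\Gamma$. With (a), this proves (\ref{eq:main}).
\end{IEEEproof}

The proof of (\ref{eq:main}) did not need maximin quantizers to exist. Section V shows that they do, with finite support. For such quantizers $I_s(m;\bar\phi_m)=I(m)-O(s)$, so taking $s=|\log c|^{-1/2}$ in (\ref{eq:explicit}) sharpens (\ref{eq:main}) to
\[
-O(c)\le\R_c^*-\Gamma c|\log c|\le O\bigl(c\sqrt{|\log c|}\bigr).
\]

\section{The Two-Stage Test $\delta_A(c)$}

Call $\bar\phi$ \emph{separating} if $I(m,l;\bar\phi)>0$ for all $m\ne l$. The two-stage test of \cite{wm} requires a separating quantizer $\phi^0$ and a level $u=u(c)\in(0,1/2)$ with $u\to0$ and $|\log u|=o(|\log c|)$.

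The \emph{first stage} uses $\phi^0$ until the first time $N^0\ge1$ at which the leader, denoted $D^0$, has posterior probability at least $1-u$. The \emph{second stage} resets the posterior to the prior, uses $\bar\phi_{D^0}$ at every step, and stops by (\ref{eq:stop}). When each $\bar\phi_k$ is maximin for $k$, this test is $\delta_A(c)$. The \emph{mixed} two-stage test is the same, except that its second stage uses $(1-\sqrt u)\bar\phi_{D^0}+\sqrt u\,\phi^0$.

\begin{theorem}\label{thm:two}
Let $\phi^0$ and $u$ be as above, and let $I(k;\bar\phi_k)>0$ for all $k$.

(a) If every $\bar\phi_k$ is separating, then as $c\to0$ the two-stage test has, for each $m$, $\Pp_m(D\ne m)=O(c)$ and
\[
\E_mN=(1+o(1))\,|\log c|/I(m;\bar\phi_m).
\]

(b) The mixed test has these properties whether or not the $\bar\phi_k$ are separating.

(c) If some $\bar\phi_k$ is not separating, the unmixed test has infinite risk for all small $c$.

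Thus $\delta_A(c)$ is asymptotically Bayes if and only if its maximin quantizers are all separating, and its mixed version is asymptotically Bayes in either case.
\end{theorem}

\begin{IEEEproof}
Fix $m$ and $s$; constants may depend on $s$. For small $c$, (\ref{eq:right}) with $\varepsilon=u$ and (\ref{eq:bayes}) give
\begin{equation}\label{eq:first}
\E_mN^0=O(|\log u|),\qquad\Pp_m(D^0\ne m)\le u/\pi_m.
\end{equation}
Given the first stage, the second stage is itself a test obeying (\ref{eq:thr}). Hence (\ref{eq:err}) holds in all three cases.

(a), (b) Let $\bar\psi_k$ be the quantizer used when $D^0=k$. In both cases $I_s(m;\bar\psi_m)\ge(1-\sqrt u)I_s(m;\bar\phi_m)$, and $I_s(m;\bar\psi_k)\ge\gamma\sqrt u$ for all $k$, with $\gamma>0$ independent of $c$. By (\ref{eq:right}),
\begin{equation}\label{eq:second}
\E_m[N-N^0\mid\F_{N^0}]\le\frac{\log\frac{\kappa}{c\pi_m}+\frac Ms}{I_s(m;\bar\psi_{D^0})}.
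\end{equation}
Write $N=N'+N''$ with $N'=(N-N^0)\one\{D^0=m\}$. Then (\ref{eq:first}) and (\ref{eq:second}) give
\begin{align*}
\E_mN'&\le(1+o(1))\,|\log c|/I_s(m;\bar\phi_m),\\
\E_mN''&=O\bigl(|\log u|+\sqrt u\,|\log c|\bigr)=o(|\log c|).
\end{align*}
Letting $s\downarrow0$ after $c\to0$ gives the upper bound on $\E_mN$. For the lower bound, take $l$ with $I(m,l;\bar\phi_m)=I(m;\bar\phi_m)$. Since $L=O(c)$, Lemma \ref{lem:low} gives
\[
|\log c|-O(1)\le\bigl(I(m;\bar\phi_m)+K\sqrt u\bigr)\E_mN'+K\E_mN'',
\]
as required.

(c) Let $I(m,l;\bar\phi_k)=0$ with $m\ne l$. By (\ref{eq:first}) under $\Pp_k$ and Markov's inequality, some first-stage history of positive probability has $D^0=k$ and length $O(|\log u|)$. Since $\phi^0$ is fixed, this history has probability at least $e^{-O(|\log u|)}=c^{o(1)}$ under every hypothesis. Given it, the second stage has the same law under $\Pp_m$ and $\Pp_l$. If the test stopped almost surely, we would have
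\[
\Pp_m(D\ne m)+\Pp_l(D\ne l)\ge c^{o(1)},
\]
which contradicts (\ref{eq:err}) for small $c$.
\end{IEEEproof}

Two variants need only small changes. First, \cite{wmj} keeps the posterior at time $N^0$ instead of resetting it. Then $\pi_{m,N^0}$ replaces $\pi_m$ in (\ref{eq:second}). It exceeds $1/2$ when $D^0=m$ and is at most $u$ otherwise. For $u\le1/e$, (\ref{eq:bayes}) gives
\[
\E_m[-\log\pi_{m,N^0};\,D^0\ne m]\le u|\log u|/\pi_m.
\]
This adds $o(1)$ to the bound on $\E_mN''$, so Theorem \ref{thm:two} is unchanged.

Second, \cite{wm} allows rational weights to be realized by a fixed schedule in blocks of $b$ steps. A block is one observation with a message in $\{0,1\}^b$ and divergences $bI(m,l;\bar\phi_k)$. Lemma \ref{lem:up} and (\ref{eq:limit}) hold for any finite message alphabet, and applying them to the number of blocks begun gives the same first-order upper bound. An unfinished block changes the sum in Lemma \ref{lem:low} by at most $bK$. So part (a) also holds for block designs.

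\section{Describing the Maximin Quantizers}

The nondegeneracy condition of \cite{wm} is that, for every nonzero $a\in\mathbb R^M$ and every $m$,
\begin{equation}\label{eq:nd}
\Pp_m\Bigl(\sum_ka_kf_k(X)=0\Bigr)=0.
\end{equation}

\begin{definition}[\cite{tsi,wm}]
Under (\ref{eq:nd}), the unambiguous likelihood quantizers (ULQs) are the functions $\phi_a=\one\{\sum_ka_kf_k>0\}$, where $a$ is a unit vector.
\end{definition}

\begin{theorem}\label{thm:ulq}
Under Assumption \ref{ass}, each $I(m)$ is attained by randomizing at most $M-1$ deterministic quantizers. Under (\ref{eq:nd}) these can be taken to be ULQs.
\end{theorem}

This is \cite[Theorem 3]{wm} together with \cite[Theorem 4.3]{wmj}. The convex geometry below follows \cite{tsi,wm}, but the Neyman--Pearson inequality takes the place of the classification of extreme points.

\begin{IEEEproof}
Put $q(\phi)=(f_k(1;\phi))_k\in\mathbb R^M$ and $J(\phi)=(I(m,l;\phi))_{l\ne m}\in\mathbb R^{M-1}$. Each coordinate of $J(\phi)$ is a convex function of $q(\phi)$, by the log-sum inequality.

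It is also continuous on $q(\Phi)$. This is clear at points of $(0,1)^M$. As the null sets agree, the only other points are $(0,\dots,0)$ and $(1,\dots,1)$, which relabeling the messages exchanges. If $q(\phi^j)\to0$, the log-sum inequality and Assumption \ref{ass} give
\[
0\le I(m,l;\phi^j)\le\E_m\Bigl[\phi^j(X)\log\frac{f_m(X)}{f_l(X)}\Bigr]+o(1)\to0.
\]

Assume (\ref{eq:nd}) and let $\Psi$ be the set of ULQs. By dominated convergence $a\mapsto q(\phi_a)$ is continuous on the unit sphere, so $q(\Psi)$ is compact. For every $\phi\in\Phi$ and unit vector $a$,
\[
a\cdot q(\phi)=\int\phi\sum_ka_kf_k\le a\cdot q(\phi_a).
\]
By the separating hyperplane theorem, $q(\phi)$ lies in the convex hull of $q(\Psi)$. If (\ref{eq:nd}) fails, take $\Psi=\Phi$. The last statement is then trivial, and $q(\Psi)$ is compact by Lyapunov's theorem: a finite, countably additive $\mathbb R^M$-valued measure on a $\sigma$-algebra has compact range, with or without atoms \cite{hal}.

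In either case the convex hull $C$ of $J(\Psi)$ is compact. By convexity every $J(\phi)$ is bounded coordinatewise by a point of $C$, and hence so is every countable average of such vectors. Therefore $I(m)=\max_{y\in C}\min_ly_l$. A maximizer $y$ is not interior to $C$, since otherwise all its coordinates could be increased. So $y$ lies in a supporting hyperplane of $C$, and is a convex combination of points of $J(\Psi)$ in that hyperplane. The hyperplane has dimension $M-2$, so by Carath\'eodory's theorem $M-1$ points suffice.
\end{IEEEproof}

\section{Example}

We show that $\delta_A(c)$ can fail under all the assumptions of \cite{wm}, including (\ref{eq:nd}). Let $M=3$, let the observations lie in $[0,1]$, and let $S=[1/2,1]$. Put $h=3/2$ and $t(x)=4x-3$ on $S$, and $h=1/2$ and $t(x)=4x-1$ off $S$. Take
\[
f_0=1,\qquad f_1=h+t/10,\qquad f_2=h+t^3/10.
\]
For $l=1,2$, the density $f_l$ lies in $[1.4,1.6]$ on $S$ and in $[0.4,0.6]$ off $S$, so Assumption \ref{ass} holds. On each half of the interval the three densities are linearly independent polynomials, so (\ref{eq:nd}) holds. The set $[0,1/4]$ has probabilities $1/4$, $9/80$ and $19/160$, so its indicator can serve as $\phi^0$. Finally, $\Pp_0(S)=1/2$ and $\Pp_1(S)=\Pp_2(S)=3/4$.

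Fix $l\in\{1,2\}$ and a measurable set $B$, and let $x=\Pp_0(B)$ and $y=\Pp_l(B)$. Passing to the complement if necessary, assume $y\ge x$. The bounds on $f_l$ give $y\le1.6x$ and $1-y\ge0.4(1-x)$. They also give
\[
y-rx\le\int_S(f_l-r)=\frac34-\frac r2\qquad(r=0.6,\ 1.4).
\]
Thus $(x,y)$ lies in the polygon with vertices
\[
(0,0),\quad(\tfrac14,\tfrac25),\quad(\tfrac12,\tfrac34),\quad(\tfrac34,\tfrac9{10}),\quad(1,1).
\]
The divergence $I(0,l;\one_B)$ is a convex function of $(x,y)$. To three decimals, its values at the vertices are $0$, $0.050$, $0.144$, $0.092$ and $0$. So its maximum, $\frac12\log\frac43$, occurs only at $(\frac12,\frac34)$. There $\int_B(f_l-1)=\int_S(f_l-1)$, which forces $B=S$ up to a null set.

It follows that $I(0)=\frac12\log\frac43$, and that a maximin quantizer for hypothesis $0$ can only report whether $X\in S$. This report has the same law under $\Pp_1$ and $\Pp_2$. By Theorem \ref{thm:two}, $\delta_A(c)$ has infinite risk for all small $c$. Its mixed version and $\delta_C(c)$, with the same maximin quantizers, both attain (\ref{eq:main}).

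\section{Conclusion}

For distinct simple hypotheses with finite divergences and positive priors, the Bayes risk formula of Wang and Mei follows from two one-step computations. The logarithm of a posterior probability gives the lower bound, and a fractional power of the posterior odds gives the upper bound. The same computations determine exactly when the two-stage test is asymptotically Bayes.

The bound (\ref{eq:explicit}) has one term for each rival hypothesis. Infinite families of hypotheses would therefore need a further argument, and are not treated here.

\end{document}
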